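# Singular perturbations of differential games under Hörmander's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether ergodicity of the fast variables forces the values of a two-scale zero-sum differential game to converge, when the fast dynamics is periodic, depends on the slow variables, and is nondegenerate only in the sense of Hörmander. The answer is positive if the fast variables follow a smooth hypoelliptic diffusion satisfying a controllability condition, on which the players act through a drift along the noise. The slow dynamics may be any controlled diffusion with bounded Lipschitz coefficients, however degenerate. If the fast vector fields are also periodic in the slow variables, the limit is the value of a game with Lipschitz data. The answer is negative if the vector fields are driven by controls instead of noise. We construct a smooth deterministic control problem, with a small-time controllable fast subsystem, whose values converge at no initial state when the horizon is large.

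## Introduction

Let two players control a system with slow variables $x\in\mathbb R^n$ and fast variables $y\in\mathbb T^m=\mathbb R^m/\mathbb Z^m$,

$$
\begin{aligned}
dx&=f(x,y,a,b)\,dt+\sigma(x,y,a,b)\,dW,\\
dy&=\frac1\varepsilon\Big[g(x,y)+\sum_{i=1}^r\xi_i(x,y,a,b)\,g^i(x,y)\Big]dt+\frac1{\sqrt\varepsilon}\sum_{i=1}^r g^i(x,y)\,dW_i ,
\end{aligned}\tag{1}
$$

where $W$ is an $r$-dimensional Brownian motion. The first player minimizes, and the second maximizes, the cost

$$
J(t,x,y,a(\cdot),b(\cdot)):=E\Big[\int_0^t l(x(s),y(s),a(s),b(s))\,ds+h(x(t))\Big].
$$

The singular perturbation problem is to decide whether the lower value $u^\varepsilon(t,x,y)$ has a limit as $\varepsilon\to0$, and whether the limit is the value of a game in $x$ alone.

This problem motivates the study of ergodic games by Alvarez and Bardi [3], who are guided by the principle that ergodicity of the fast game, with $x$ frozen, should yield convergence. They proved a weak form of the principle in [2]: the relaxed semilimits of $u^\varepsilon$ are a subsolution and a supersolution of an effective equation. Convergence follows if that equation has a comparison principle, and the difficulty is that averaging may destroy the regularity in $x$ on which comparison rests.

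Comparison is immediate when the fast dynamics does not depend on $x$. Other cases are treated in [1,4], and [4] contains an example where the convergence is not uniform. Marchi [21] obtained convergence for further classes of problems from continuous dependence estimates for the ergodic constant, under ellipticity or controllability assumptions. Controllable fast variables are also studied in [6,22], uncontrolled nondegenerate ones in [7], and degenerate systems without controls in [18]. As far as we know, the question was open for fully coupled games whose fast variables are ergodic because of a bracket condition. We show that the answer depends on whether the vector fields are driven by noise or by a player.

Our first result concerns noise. We assume that the uncontrolled fast diffusion satisfies Hörmander's condition, where the drift may be used in the brackets, and that its associated control system is controllable. Then $u^\varepsilon$ converges locally uniformly, for all bounded Lipschitz $f,\sigma,\xi,l,h$ (Theorem 3.2). If, for instance, the fast vector fields are periodic in $x$, the limit is the lower value of a stochastic game with compact control sets and Lipschitz data (Theorem 4.1). The form of (1) is used in the proof: the fast noise is not controlled, and the players move $y$ only along the fields $g^i$.

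Lipschitz continuity in $x$ of the ergodic constant $G$ is not enough here. The Lipschitz constant grows linearly with the Hessian variable $M$, which is too fast for comparison when $\sigma$ degenerates. We prove instead, for a regularization of $G$, an inequality of the form

$$
|D_xG|^2\le C\big(\operatorname{tr}(D_MG\,M^2)+1+|p|^2\big),
$$

where $p$ is the gradient variable. Integrating it along a matrix Riccati equation gives the structure condition of Crandall, Ishii, and Lions [11].

Our second result concerns control. The main criterion for ergodicity in [3] is bounded-time controllability, and it covers driftless systems satisfying the bracket condition. We give such a system, with one controller, $C^\infty$ data, and a single bracket, for which $u^\varepsilon(t,x,y)$ has no limit at any $(x,y)$ if $t$ is large (Theorem 6.1). So under this criterion the theorem of [2] cannot be improved even to pointwise convergence.

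Section 1 contains the assumptions. Section 2 gives linear estimates that are uniform over the feedbacks of the players. Section 3 proves ergodicity and convergence, and Section 4 constructs the limit game. Section 5 lists examples, and Section 6 proves nonconvergence for a controllable system.

## 1 The two-scale game and the effective equation

In Sections 1–5 the control sets $A$ and $B$ are compact metric spaces. The functions $f,\sigma,\xi,l$ are bounded, uniformly continuous, and Lipschitz in $(x,y)$ uniformly in $(a,b)$. The terminal cost $h=h(x)$ is bounded and Lipschitz. The fields $g,g^1,\dots,g^r$ are $C^\infty$ and bounded with all their derivatives. All data are $\mathbb Z^m$-periodic in $y$. Matrices carry the Frobenius norm. With admissible controls $\mathcal B$ and nonanticipating strategies $\Gamma$ as in [14],

$$
u^\varepsilon(t,x,y):=\inf_{\alpha\in\Gamma}\sup_{b\in\mathcal B}J(t,x,y,\alpha[b],b).
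$$

For frozen $x$ we put

$$
X_i:=g^i\cdot D_y,\qquad X_0:=\Big(g-\frac12\sum_{i=1}^r(D_yg^i)g^i\Big)\cdot D_y,\qquad Q:=\frac12\sum_{i\ge1}X_i^2+X_0,
$$

and $Xu:=(X_iu)_{i\geq 1}$. We assume that for every $x$ the following conditions hold.

**(H1)** The fields $X_0,X_1,\dots,X_r$ and their iterated brackets span $\mathbb R^m$ at every point of $\mathbb T^m$.

**(H2)** Any point of $\mathbb T^m$ can be joined to any other by a trajectory of $\dot y=X_0(y)+\sum_{i\ge1}v_i(t)X_i(y)$, for some bounded measurable $v$.

The size of $v$ in (H2) is not prescribed. Thus (H2) is a property of the noise and gives no controllability to either player.

Set $F:=(f,l)$. For a symmetric $n\times n$ matrix $M$ and $q\in\mathbb R^{n+1}$, the *fast game* has the second equation of (1), with $\varepsilon=1$ and $x$ frozen, as its dynamics, and the running cost

$$
c(y,a,b):=\tfrac12\operatorname{tr}(\sigma^TM\sigma)+F\cdot q .
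$$

Its lower value $w(t,y)$ is the viscosity solution of

$$
w_t=Qw+\max_{b\in B}\min_{a\in A}\{\xi\cdot Xw+c\},\qquad w(0,\cdot)=0.\tag{2}
$$

As in [3], the fast game is *ergodic* if $w(t,\cdot)/t$ converges uniformly to a constant as $t\to\infty$. We denote the constant by $G(x,M,q)$. The *effective problem* is

$$
u_t=G\big(x,D^2u,(Du,1)\big)\ \text{ in }(0,\infty)\times\mathbb R^n,\qquad u(0,\cdot)=h.\tag{3}
$$

We will use the main theorem of [2], see also [4], in the following case. Its stabilization hypothesis holds trivially, because $h$ does not depend on $y$.

**Theorem 1.1** (Alvarez and Bardi). *If the fast game is ergodic for all $x,M,q$, then*

$$
\overline u(t,x):=\limsup_{\varepsilon\to0,\ (t',x')\to(t,x)}\ \sup_y u^\varepsilon(t',x',y),\qquad 
\underline u(t,x):=\liminf_{\varepsilon\to0,\ (t',x')\to(t,x)}\ \inf_y u^\varepsilon(t',x',y)
$$

*are, respectively, a viscosity subsolution and a viscosity supersolution of* (3).

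## 2 Hypoelliptic operators with a bounded drift

In this section $\mathcal K$ is a set of systems $(X_0,\dots,X_N)$ of vector fields on $\mathbb T^m$. We assume that $\mathcal K$ is compact in the $C^\infty$ topology and that each of its members satisfies (H1) and (H2). A system is *elliptic* if $X_1,\dots,X_N$ span $\mathbb R^m$ everywhere. We need estimates for the elliptic members that do not depend on their ellipticity.

The adjoint of $Q$ is $Q^*=Q^\dagger+\vartheta$, where $\vartheta:=Q^*1$ and $Q^\dagger$ is the operator of the *reversed system*

$$
\Big(-X_0+\sum_{i\ge1}(\operatorname{div}X_i)X_i,\ X_1,\dots,X_N\Big).
$$

This system satisfies (H1). It satisfies (H2) because its trajectories are the original ones run backward. Reversal is an involution, so we may assume that $\mathcal K$ is closed under it.

We recall three classical facts.

*Hypoellipticity* [16]. If $\gamma$ is smooth, every distributional solution of $Qu+\gamma u=0$ is smooth.

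*Strong maximum principle* [9,24]. Let $u\in C^2$ satisfy $Qu\ge Cu$ for a constant $C\ge0$, and let $\max u\ge0$. Then the set of maximum points is invariant along the trajectories in (H2), so $u$ is constant.

*Subelliptic estimate* [20]. There are $s,C>0$ such that, for smooth $u$,

$$
\|u\|_{H^{2s}}+\|Xu\|_{H^s}\le C(\|Qu\|_2+\|u\|_2).\tag{4}
$$

The bound on $Xu$ follows from the bound on $u$ by the energy inequality for $(1-\Delta)^{s/2}u$. The constants in Kohn's proof depend only on the length of the brackets in (H1), a lower bound for their nondegeneracy, and finitely many derivatives of the fields. They are therefore uniform on $\mathcal K$.

**Lemma 2.1.** *For a system in $\mathcal K$, every $v\in L^2$ with $Qv\ge0$ in the sense of distributions is constant.*

*Proof.* The diffusion generated by $Q$ has an invariant probability measure $\mu_0$, and $Q^\dagger\mu_0+\vartheta\mu_0=0$. So $\mu_0$ has a smooth density. The density is positive, by the strong maximum principle for $Q^\dagger$ applied to $-\mu_0$. The nonnegative measure $Qv$ vanishes on the test function $\mu_0$, hence $Qv=0$. Then $v$ is smooth, and it is constant by the strong maximum principle. □

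For an elliptic system let $R:=(\nu-Q)^{-1}$, where $\nu\geq 1+\|\vartheta\|_\infty$ is fixed for all of $\mathcal K$. The operator $R$ preserves positivity. Integrating $Q(u^2)=2uQu+|Xu|^2$ shows that $R$ and $R^*$ are contractions of $L^2$. By (4) for $Q^\dagger$ and Sobolev's inequality, $R^*$ and $X_iR^*$ are bounded from $L^2$ to some $L^{\kappa'}$ with $2<\kappa'<\infty$. Let $\kappa<2$ be the conjugate exponent. From (4) for $Q$ and by duality we get

$$
\|R\varphi\|_{H^s}\le C\|\varphi\|_2,\qquad \Big\|R\Big(\varphi_0+\sum_{i\ge1}X_i\varphi_i\Big)\Big\|_2\le C\sum_{i\ge0}\|\varphi_i\|_\kappa .\tag{5}
$$

The next two proofs adapt known ideas from the regularity theory of kinetic and hypoelliptic equations. These are Moser's iteration through a positive solution operator, and a compactness argument that excludes jumps; see [23,15,8].

**Lemma 2.2.** *Let $K\ge1$. For an elliptic system in $\mathcal K$, let $w$ and $\zeta=(\zeta_1,\dots,\zeta_N)$ be smooth, with $|\zeta|\le K$ and*

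$$
Qw+\sum_{i\ge1} X_i\zeta_i\ge-K(1+|Xw|^2).
$$

*Then the set $\{w\ge\max w-C\}$ has measure at least $1/C$, where $C$ depends only on $\mathcal K$ and $K$.*

*Proof.* We may suppose that $\max w=0$. For $p\ge4K$ the function $v:=e^{pw}$ satisfies

$$
Qv=pv\Big(Qw+\frac p2|Xw|^2\Big)\ge-p\sum X_i(\zeta_iv)+p^2v\Big(\zeta\cdot Xw+\frac14|Xw|^2\Big)-Kpv .
$$

Hence $(\nu-Q)v\le Cp^2v+p\sum X_i(\zeta_iv)$. We apply $R$ and use (5) and $v>0$ to obtain $\|v\|_2\le Cp^2\|v\|_\kappa$, that is,

$$
\|e^w\|_{2p}\le(Cp^2)^{1/p}\|e^w\|_{\kappa p}.
$$

Iteration over $p=4K(2/\kappa)^j$, $j\geq 0$, gives $1=\|e^w\|_\infty\le C\|e^w\|_{8K}$. The conclusion follows because $\int e^{8Kw}\le|\{w\ge-T\}|+e^{-8KT}$ for every $T>0$. □

**Proposition 2.1.** *Take an elliptic system in $\mathcal K$ and a smooth $\xi:\mathbb T^m\to\mathbb R^N$ with $|\xi|\le K$. Let $L:=Q+\xi\cdot X$, and let $\mu$ be the positive smooth solution of $L^*\mu=0$ with $\int\mu=1$. Then*

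$$
C^{-1}\le\mu\le C,\tag{6}
$$

*and every smooth $u$ with $\int u\,dy=0$ satisfies*

$$
\|u\|_2\le C\|Lu\|_2,\qquad\|u\|_\infty\le C\|Lu\|_\infty.\tag{7}
$$

*The constant $C$ depends only on $\mathcal K$ and $K$.*

*Proof.* The function $w:=-\log\mu$ solves

$$
Q^\dagger w+\sum X_i\xi_i=\tfrac12|Xw|^2+\xi\cdot Xw+\vartheta-\sum\xi_i\operatorname{div}X_i .\tag{8}
$$

The right-hand side lies between $-C$ and $C(1+|Xw|^2)$, so Lemma 2.2 applies to both $w$ and $-w$. For $-w$ it gives the upper bound in (6), because $\int\mu=1$. In turn, the upper bound gives $|\{\mu\ge1/2\}|\ge1/C$.

Suppose the lower bound fails. Then there are systems, drifts, and densities $\mu_j$ with $T_j:=\max(-\log\mu_j)\to\infty$. The functions $v_j:=-T_j^{-1}\log\mu_j$ are uniformly bounded. By the preceding paragraph,

$$
|\{v_j\ge1-C/T_j\}|\ge1/C,\qquad|\{v_j\le C/T_j\}|\ge1/C.\tag{9}
$$

Along a subsequence the systems converge in $\mathcal K$, and $v_j\rightharpoonup v$ weakly in $L^2$. Dividing (8) by $T_j$, we find that $Q^\dagger v\ge0$ for the limit system. By Lemma 2.1, $v$ is a constant. With $R_j:=(\nu-Q_j^\dagger)^{-1}$, (8) and (5) also give

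$$
v_j-v\le\nu R_j(v_j-v)+e_j,\qquad\|e_j\|_2\to0 .
$$

The functions $R_j(v_j-v)$ are precompact in $L^2$ by (5). Any limit point solves $(\nu-Q^\dagger)z=0$, so it is smooth, and it vanishes by the maximum principle. Therefore $(v_j-v)^+\to0$ in $L^2$. Since $\int(v_j-v)\to0$, we conclude that $v_j$ tends to a constant in $L^1$. This contradicts (9) and proves (6).

Integrating $L(u^2)=2uLu+|Xu|^2$ against $\mu$, and using (6), we get

$$
\|Xu\|_2^2\le C\|u\|_2\|Lu\|_2\quad\text{for all smooth }u.\tag{10}
$$

If the first estimate in (7) fails, there are $u_j$ of mean zero with $\|u_j\|_2=1$ and $\|L_ju_j\|_2\to0$. By (10), $\|Q_ju_j\|_2\to0$. By (4), a subsequence converges in $L^2$ to a solution of $Qu=0$ for a limit system. This solution has mean zero and norm one, which contradicts Lemma 2.1.

Finally, let $\|Lu\|_\infty\le1$. Lemma 2.2 applies to $\pm u$ with $\zeta=0$, so $|u|\ge\|u\|_\infty-C$ on a set of measure at least $1/C$. Since $\|u\|_2\le C$, the second estimate follows. □

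## 3 Ergodicity and convergence

For $k\ge0$ and symmetric matrices $M,N$ we write $M\preceq_kN$ if

$$
Mv\cdot v-Nw\cdot w\le k|v-w|^2\quad\forall v,w\in\mathbb R^n.
$$

**Theorem 3.1.** *Assume* (H1) *and* (H2). *Then the fast game is ergodic for all $x,M,q$, and $G$ is continuous. For every ball of $\mathbb R^n$ there is a constant $C_0$ such that, for $x,x'$ in the ball,*

$$
G(x,M,q)-G(x',N,q)\le C_0\big(k|x-x'|^2+|q|\,|x-x'|\big)\quad\text{whenever }M\preceq_kN.\tag{11}
$$

*If $g,g^1,\dots,g^r$ are $\mathbb Z^n$-periodic in $x$, or independent of $x$ outside a bounded set, then one constant $C_0$ serves for all of $\mathbb R^n$.*

*Proof.* We regularize the cell problem and integrate its derivatives against the invariant density of the linearized operator, as in Evans' adjoint method [12].

*Step 1: regularization.* For $\eta\in[0,1]$ we append the fields $\eta\partial_{y_1},\dots,\eta\partial_{y_m}$ to $X_1,\dots,X_r$, and we extend $\xi$ by zeros. We keep the notation $X$, and write $Q_\eta$ for the new operator. As $x$ ranges over a closed ball and $\eta$ over $[0,1]$, these systems form a set $\mathcal K$ as in Section 2. Under the last hypothesis of the theorem the same is true as $x$ ranges over $\mathbb R^n$. Below, $C$ depends only on $\mathcal K$, on bounds for $g,g^i$ and their derivatives, and on the sup norms and Lipschitz constants of $\sigma,F,\xi$.

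Let $\eta>0$. We mollify $\sigma,F,\xi$ in $(x,y)$ at scale $\eta$, without renaming them, and choose finite $\eta$-nets $A_\eta\subset A$ and $B_\eta\subset B$. On arrays $z=(z^{ab})$ put

$$
S_0(z):=\max_{b\in B_\eta}\min_{a\in A_\eta}z^{ab}.
$$

Let $S$ be the convolution of $S_0$ with a smooth probability density supported in $\{|z|_\infty\le\eta\}$. Almost everywhere, $DS_0$ is a coordinate vector and $S_0(z)=DS_0(z)\cdot z$. Hence $DS(z)$ is a probability vector, and

$$
|S-S_0|\le\eta,\qquad|S(z)-DS(z)\cdot z|\le\eta.\tag{12}
$$

Consider the cell problem

$$
Q_\eta\chi+S\big((\xi^{ab}\cdot X\chi+c^{ab})_{a,b}\big)=\lambda\ \text{ in }\mathbb T^m,\qquad\int\chi\,dy=0.\tag{13}
$$

Given a solution, let $\pi(y)$ be the value of $DS$ at the argument in (13). Write

$$
\langle\varphi\rangle:=\sum_{a,b}\pi^{ab}\varphi^{ab},\qquad L:=Q_\eta+\langle\xi\rangle\cdot X,
$$

and let $\mu$ be the invariant density of $L$. By (12),

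$$
|L\chi+\langle c\rangle-\lambda|\le\eta,\qquad\text{and so}\qquad\Big|\lambda-\int\langle c\rangle\mu\Big|\le\eta .
$$

Proposition 2.1 now gives

$$
\|\chi\|_2\le C(\|\langle c\rangle\|_2+\eta),\qquad|\lambda|+\|\chi\|_\infty\le C(|M|+|q|+\eta).\tag{14}
$$

For fixed $\eta$, elliptic regularity turns (14) into a priori bounds on all derivatives of $\chi$. The linearization $(\chi',\lambda')\mapsto L\chi'-\lambda'$ is an isomorphism from $\{\chi'\in C^{2,1/2}:\int\chi'=0\}\times\mathbb R$ onto $C^{0,1/2}$. The method of continuity, starting from $\xi=0$ and $c=0$, therefore yields a smooth solution $(\chi_\eta,\lambda_\eta)$ of (13). It is unique by the strong maximum principle, and it is smooth in $(x,M,q)$ by the implicit function theorem.

*Step 2: ergodicity.* Fix $x,M,q$, and let $\lambda_\eta\to\lambda$ along a sequence $\eta\to0$. By (14) the relaxed semilimits $\overline\chi,\underline\chi$ of $\chi_\eta$ are bounded. By stability they are a subsolution and a supersolution of

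$$
\lambda-Q\chi-\max_b\min_a\{\xi\cdot X\chi+c\}=0
$$

for the original data. We compare the solution $w$ of (2) with $\lambda t+\overline\chi-\sup\overline\chi$ and with $\lambda t+\underline\chi-\inf\underline\chi$. This gives

$$
|w(t,y)-\lambda t|\le C(|M|+|q|).
$$

So the fast game is ergodic, and the whole family $\lambda_\eta(x,M,q)$ converges to $G(x,M,q)$.

*Step 3: the differential inequality.* We drop the index $\eta$ from $\chi$ and $\lambda$. We differentiate (13) with respect to $M$ in the direction $M^2$ and integrate against $\mu$. The result is

$$
\mathcal E:=\operatorname{tr}(D_M\lambda\,M^2)=\frac12\int\langle|M\sigma|^2\rangle\,\mu\,dy\ \geq 0 .
$$

Put $e(y):=\langle|M\sigma|^2\rangle^{1/2}+|q|+\eta$. The lower bound in (6) implies

$$
\|e\|_2\le C(\sqrt{\mathcal E}+|q|+\eta).\tag{15}
$$

Let $\partial$ be the derivative with respect to one coordinate of $x$ or $y$. Since $\partial c=\operatorname{tr}((\partial\sigma)^TM\sigma)+\partial F\cdot q$, we have

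$$
|\langle c\rangle|+|\langle\partial c\rangle|\le Ce .
$$

In particular $\|\chi\|_2\le C\|e\|_2$ by (14). Differentiation of (13) gives

$$
\partial\lambda-L\partial\chi=[\partial,Q_\eta]\chi+\langle\xi\rangle\cdot[\partial,X]\chi+\langle\partial\xi\rangle\cdot X\chi+\langle\partial c\rangle .
$$

Each $Y_i:=[\partial,X_i]$ is a vector field in $y$, with coefficients $Y_i^j$. Moreover, $[\partial,X_i^2]=Y_iX_i+X_iY_i$ differs from $2\sum_jY_i^jX_i\partial_{y_j}$ by a vector field with bounded coefficients. Therefore

$$
|\partial\lambda-L\partial\chi|\le C\big(|XD_y\chi|+|D_y\chi|+e\big).\tag{16}
$$

First take $\partial=\partial_{y_j}$, so that $\partial\lambda=0$. We apply (10) to $\partial_{y_j}\chi$, sum over $j$, and use Young's inequality to get

$$
\|XD_y\chi\|_2\le C(\|D_y\chi\|_2+\|e\|_2).
$$

By (16) the same bound holds for $\|Q_\eta D_y\chi\|_2$, and then by (4) for $\|D_y\chi\|_{H^s}$. The interpolation inequality

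$$
\|D_y\chi\|_2\le\delta\|D_y\chi\|_{H^s}+C_\delta\|\chi\|_2,
$$

with $\delta$ small, now yields

$$
\|D_y\chi\|_2+\|XD_y\chi\|_2\le C\|e\|_2 .
$$

Next take $\partial=\partial_{x_j}$. Since $\partial\lambda=\int(\partial\lambda-L\partial\chi)\mu$, the estimates (16), (6), and (15) give

$$
|D_x\lambda|\le C(\sqrt{\mathcal E}+|q|+\eta).\tag{17}
$$

As $\mathcal E\le C|M|^2$, the limit $G$ is locally Lipschitz in $x$. By its definition as an average cost, $G$ is also nondecreasing in $M$, and Lipschitz in $(M,q)$ uniformly in $x$.

*Step 4: integration.* Let $M\preceq_kN$. It suffices to treat $k>0$. Taking $w=0$ in the definition shows that $M\le kI$. So for $\theta\in[0,1]$ we can set

$$
M_\theta:=M\Big(I-\frac\theta{2k}M\Big)^{-1},\qquad x_\theta:=x+\theta(x'-x).
$$

Diagonalizing $M$, one checks that $dM_\theta/d\theta=M_\theta^2/(2k)$ and that

$$
M_1w\cdot w=\max_v\{Mv\cdot v-2k|v-w|^2\}\le Nw\cdot w .
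$$

With $d:=|x-x'|$, the inequality (17) implies

$$
\frac d{d\theta}\lambda(x_\theta,M_\theta,q)\ge\frac{\mathcal E}{2k}-Cd\,(\sqrt{\mathcal E}+|q|+\eta)\ge-\frac{C^2}2kd^2-Cd\,(|q|+\eta).
$$

We integrate over $[0,1]$, let $\eta\to0$, and use $G(x',M_1,q)\le G(x',N,q)$. This proves (11). □

**Theorem 3.2.** *Assume* (H1) *and* (H2). *Then, for every $T>0$, the comparison principle holds for bounded semicontinuous sub- and supersolutions of* (3) *on $[0,T)\times\mathbb R^n$. As $\varepsilon\to0$, the values $u^\varepsilon$ converge to the unique solution $u$ of* (3) *that is bounded on each of these strips. The convergence is locally uniform in $(t,x)\in[0,\infty)\times\mathbb R^n$ and uniform in $y$.*

*Proof.* Let $v_1$ be a bounded subsolution and $v_2$ a bounded supersolution. Since $G$ is Lipschitz in $(M,q)$ uniformly in $x$, there is $C$ such that

$$
v_1^\delta:=v_1-\delta\big(\sqrt{1+|x|^2}+Ct\big)
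$$

is a subsolution for every $\delta>0$. It lies below $v_2$ at $t=0$ and for large $|x|$.

On a large ball we use (11) with $3k$ in place of $k$ and with $q=(k(x-x'),1)$. Its right-hand side is then at most $C_0(4k|x-x'|^2+|x-x'|)$. This is the structure condition (3.14) of [11], so the parabolic comparison theorem [11, Section 8] gives $v_1^\delta\le v_2$. Letting $\delta\to0$ proves comparison.

The boundedness of $f,\sigma,l$ gives $|u^\varepsilon(t,x,y)-h(x)|\le C(t+\sqrt t)$. Thus $\overline u$ and $\underline u$ are bounded on strips and equal $h$ at $t=0$. By Theorems 3.1 and 1.1 and comparison, $\overline u\le\underline u$. The two semilimits therefore coincide, which is equivalent to the stated convergence. □

## 4 The limit game

Representations of Hamiltonians by games are given in [13] for first order equations and in [19] for classes of second order ones. Here we need a dispersion matrix that is Lipschitz in $x$, and we obtain it from (11) by duality.

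**Theorem 4.1.** *Assume* (H1) *and* (H2), *and let $g,g^1,\dots,g^r$ be $\mathbb Z^n$-periodic in $x$ or independent of $x$ outside a bounded set. Then there are compact metric spaces $\bar A,\bar B$ and bounded continuous functions $\bar f,\bar\sigma,\bar l$ on $\mathbb R^n\times\bar A\times\bar B$, Lipschitz in $x$ uniformly in the controls, such that*

$$
G(x,M,(p,1))=\max_{\bar b\in\bar B}\min_{\bar a\in\bar A}\Big\{\tfrac12\operatorname{tr}(\bar\sigma\bar\sigma^TM)+\bar f\cdot p+\bar l\Big\}.
$$

*Consequently $\lim u^\varepsilon$ is the lower value of the game with dynamics $dx=\bar f\,dt+\bar\sigma\,d\bar W$, running cost $\bar l$, and terminal cost $h$, where $\bar W$ is an $n$-dimensional Brownian motion.*

*Proof.* Let $K>0$ bound $|\sigma|$ and $|F|$. As an average cost, $G$ is positively homogeneous of degree one in $\zeta:=(M,q)$, and

$$
G(x,M+\tau I,q)\le G(x,M,q')+\tfrac12K^2\tau+K|q-q'|\quad\text{for }\tau\ge0.\tag{18}
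$$

By (18) and the case $q=0$ of (11), the term $C_0|q|d$ in (11), where $d=|x-x'|$, can be replaced with $|q|\min\{C_0d,2K\}$.

For positive semidefinite $n\times n$ matrices $\Theta,\Theta'$ set

$$
\beta(\Theta,\Theta')^2:=\min\operatorname{tr}(ZP),\qquad P:=\begin{pmatrix}I&-I\\-I&I\end{pmatrix},
$$

where the minimum is over all $Z\ge0$ with diagonal blocks $\Theta,\Theta'$. The function $\beta^2$ is convex and lower semicontinuous. If we factor $Z=\binom{s}{s'}\binom{s}{s'}^T$, then $\operatorname{tr}(ZP)=|s-s'|^2$. The Araki–Yamagami inequality [5] states that $|\sqrt{ss^T}-\sqrt{s's'^T}|\le\sqrt2\,|s-s'|$. Hence

$$
|\sqrt\Theta-\sqrt{\Theta'}|\le\sqrt2\,\beta(\Theta,\Theta').\tag{19}
$$

Let $\bar A$ be the set of maps $\varphi=(\Theta,V)$ on $\mathbb R^n$, with $\Theta(x)\ge0$ and $V(x)\in\mathbb R^{n+1}$, such that

$$
\operatorname{tr}\Theta\le2K^2,\quad|V|\le3K,\quad\beta(\Theta(x),\Theta(x'))\le\sqrt{2C_0}\,|x-x'|,\quad|V(x)-V(x')|\le C_0|x-x'| .
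$$

This set is convex, and it is compact for locally uniform convergence. On $\bar A$ that topology agrees with the topology of the Hilbert space $L^2(e^{-|x|^2}dx)$. We write $\varphi(x)\cdot\zeta:=\frac12\operatorname{tr}(\Theta(x)M)+V(x)\cdot q$.

We claim that for all $x,x'$, $\zeta=(M,q)$, and $\zeta'=(N,q')$,

$$
\max_{\varphi\in\bar A}\{\varphi(x)\cdot\zeta-\varphi(x')\cdot\zeta'\}\ge G(x,\zeta)-G(x',\zeta').\tag{20}
$$

By continuity we may assume $d>0$. Let $Z=\binom{s}{s'}\binom{s}{s'}^T$ maximize $\operatorname{tr}(Z\operatorname{diag}(M,-N))$ under the constraints

$$
Z\ge0,\qquad\operatorname{tr}Z\le2K^2,\qquad\operatorname{tr}(ZP)\le2C_0d^2 .
$$

The constraints are strictly feasible. By Lagrange duality the maximum equals $2K^2\tau+2C_0d^2k$, for some $\tau,k\ge0$ with $\operatorname{diag}(M,-N)\le\tau I+kP$. The last inequality means that $M-\tau I\preceq_kN+\tau I$. Thus (11) and (18) give

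$$
G(x,\zeta)-G(x',\zeta')\le K^2\tau+C_0kd^2+|q|\min\{C_0d,2K\}+K|q-q'| .
$$

With the convention $0/|0|=0$, put

$$
v':=K\frac{q-q'}{|q-q'|},\qquad v:=v'+\min\{C_0d,2K\}\frac q{|q|}.
$$

Then the preceding upper bound equals

$$
\tfrac12\operatorname{tr}(ss^TM)+v\cdot q-\tfrac12\operatorname{tr}(s's'^TN)-v'\cdot q'.
$$

Let $\theta(z):=\min\{1,|z-x'|/d\}$ and $s(z):=s'+\theta(z)(s-s')$. The map $\varphi(z):=\big(s(z)s(z)^T,\ v'+\theta(z)(v-v')\big)$ belongs to $\bar A$, and it proves (20).

We apply (20) to $t\zeta$ and $(1-t)\zeta'$, for all $t\in[0,1]$. By homogeneity and the minimax theorem there is a single $\varphi\in\bar A$ with

$$
\varphi(x)\cdot\zeta\ge G(x,\zeta),\qquad\varphi(x')\cdot\zeta'\le G(x',\zeta').\tag{21}
$$

Let $\bar B$ consist of the nonempty closed convex sets $\bar b\subset\bar A$ such that

$$
\min_{\varphi\in\bar b}\varphi(x')\cdot\zeta'\le G(x',\zeta')\quad\forall x',\zeta'.
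$$

It is compact for the Hausdorff distance. By (21) it contains the set $\{\varphi:\varphi(x)\cdot\zeta\ge G(x,\zeta)\}$, for every $(x,\zeta)$. Therefore

$$
G(x,\zeta)=\max_{\bar b\in\bar B}\min_{\varphi\in\bar b}\varphi(x)\cdot\zeta .
$$

Finally, let $(\Theta,V)$ be the Hilbert space projection of $\bar a\in\bar A$ onto $\bar b$. It is continuous in $(\bar a,\bar b)$, and it ranges over all of $\bar b$ as $\bar a$ varies. We set $\bar\sigma:=\sqrt{\Theta(x)}$ and $(\bar f,\bar l):=V(x)$. By (19) these functions have the required properties. The lower value of the game they define is a viscosity solution of (3), bounded on strips [14,10]. By Theorem 3.2 it equals $\lim u^\varepsilon$. □

## 5 Examples

*Example 1: bracket generating noise.* Suppose that, for each $x$, the fields $g^1,\dots,g^r$ and their brackets in $y$ span $\mathbb R^m$. Then (H1) holds. So does (H2), for any $g$: by Chow's theorem and the use of large controls the reachable sets are dense, and under (H1) this implies controllability [17].

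*Example 2: kinetic fast variables.* If $X_0$ is divergence free, its flow is recurrent, and then (H1) implies (H2), see [17]. On $\mathbb T^3$ take

$$
X_1=\gamma(x,y)\,\partial_{y_3},\qquad X_0=\upsilon(x)\big(\cos(2\pi y_3)\,\partial_{y_1}+\sin(2\pi y_3)\,\partial_{y_2}\big),
$$

with smooth positive $\gamma$ and $\upsilon$, bounded with all their derivatives. This is a fast particle whose heading is perturbed by noise and steered by both players, while its speed depends on the slow state. Theorem 3.2 applies, although the noise acts in only one of the three fast directions.

## 6 Nonconvergence for controllable systems

We now remove the noise and let a single controller drive the vector fields. For convenience the period is $2\pi$. Define

$$
\rho(\theta):=2^{-1/|\sin\theta|},\qquad\psi(\theta):=\rho(\theta)\sin^2\frac\pi{|\sin\theta|},
$$

with $\rho=\psi=0$ on $\pi\mathbb Z$. Both functions are $C^\infty$, and $\psi=\rho\sin^2(\pi\log_2\rho)$ where $\rho>0$.

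Let $A:=\{a\in\mathbb R^4:\sum|a_i|\le1\}$, $x\in\mathbb R^2$, $y\in(\mathbb R/2\pi\mathbb Z)^3$, and $\theta:=y_3+x_2$. The running cost is

$$
l(x,y,a):=1-a_4+\sin^2y_1+(1-\cos y_2)+\psi(\theta),
$$

and the system is

$$
\begin{cases}
\dot x_1=-l(x,y,a),\qquad\dot x_2=1,\\
\varepsilon\dot y_1=a_1,\\
\varepsilon\dot y_2=a_2\sin y_1+a_4\sin x_1,\\
\varepsilon\dot y_3=a_3-a_4\rho(\theta).
\end{cases}\tag{22}
$$

The value is $u^\varepsilon(t,x,y):=\inf_{a(\cdot)}\int_0^tl\,ds$.

The fast subsystem has no drift, and $A$ is a neighborhood of the origin. The fields $\partial_{y_1}$, $\sin y_1\,\partial_{y_2}$, $\partial_{y_3}$, together with the bracket of the first two, span $\mathbb R^3$. So this is an instance of Example 2 of [3]. It is bounded-time and small-time controllable, uniformly in $x$. By Theorem 2.2 and Remark 3.1 of [3], every frozen problem is ergodic and has a continuous corrector.

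Let $d(x_1)\in(0,\pi]$ be the distance from $x_1$ to the largest multiple of $\pi$ strictly below it.

**Theorem 6.1.** *There is $c>0$ such that, for all $t>0$, $x$, and $y$, the value of* (22) *satisfies*

$$
\limsup_{j\to\infty}u^{2^{-j}}(t,x,y)\le d(x_1),\qquad\liminf_{j\to\infty}u^{2^{-j-1/2}}(t,x,y)\ge c\min\{t,t^5\}.
$$

*Hence, for every $t>0$, $u^\varepsilon(t,\cdot,\cdot)$ fails to converge at all points of a nonempty open set. For $t>\max\{1,\pi/c\}$ it converges nowhere.*

*Proof.* We will use repeatedly that

$$
|a_1|+|a_2|+|a_3|\le1-a_4\le l\le6,\qquad0\le\psi\le l.\tag{23}
$$

In particular $x_1$ is nonincreasing, and the cost is $J=x_1(0)-x_1(t)$.

Let $\varepsilon=2^{-j}$, and choose $\theta_j$ with $\sin\theta_j=1/j$. Then $\rho(\theta_j)=\varepsilon$ and $\psi(\theta_j)=0$. Keeping $a_4=0$, the controller moves $y_1$ to $\pi/2$, then $y_2$ to $0$, then $y_1$ to $0$, and then $\theta$ to $\theta_j$. This takes time $O(\varepsilon)$. Next he uses $a=(0,0,-\varepsilon,0)$, which keeps $y_1,y_2,\theta$ fixed and gives $\dot x_1=-1$, until $x_1\in\pi\mathbb Z$. From then on, $a=(0,0,0,1)$ keeps $x_1,y_1,y_2,\theta$ fixed with $l=0$. For large $j$ the total cost is at most $d(x_1)$, which proves the first inequality.

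Now let $\varepsilon=2^{-j-1/2}$ and take any trajectory. The constants below are absolute.

*Step 1: the trajectory cannot rest near $\{x_1\in\pi\mathbb Z\}$.* There is $c_0>0$ such that

$$
\Big(\frac{\varepsilon-\rho}{\varepsilon+\rho}\Big)^2+\frac\psi\varepsilon\ge c_0\quad\text{for all }\theta.\tag{24}
$$

Indeed, if $2^{-1/4}\le\rho/\varepsilon\le2^{1/4}$, then $\sin^2(\pi\log_2\rho)\ge1/2$ and the second term is bounded below. Otherwise the first term is.

Put $\varphi:=\varepsilon(\varepsilon-\rho)/(\varepsilon+\rho)^2$. Let $\Phi$ be a periodic function with

$$
\Phi'=\varphi-\psi\int_0^{2\pi}\varphi\Big/\int_0^{2\pi}\psi .
$$

We have $|\varphi|\le1$, and $\varphi\to0$ almost everywhere as $\varepsilon\to0$. So $\Phi'$ is uniformly bounded and $\operatorname{osc}\Phi\to0$. Since $\varepsilon\dot\theta=\varepsilon-\rho+a_3+(1-a_4)\rho$, the inequalities (23) and (24) give

$$
\frac d{dt}\Phi(\theta)\ge\Big(\frac{\varepsilon-\rho}{\varepsilon+\rho}\Big)^2-\frac{Cl}\varepsilon\ge c_0-\frac{C'l}\varepsilon .
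$$

Each component of $U:=\{x_1:|\sin x_1|\le\varepsilon^{5/4}\}$ is visited during at most one time interval, and $\int l\le\pi\varepsilon^{5/4}$ on that interval. Its length is therefore at most

$$
o_\varepsilon:=\big(\operatorname{osc}\Phi+C'\pi\varepsilon^{1/4}\big)/c_0,
$$

which tends to zero. By (23), at most $2+2t$ components are met before time $t$. So the time spent in $U$ is at most $(2+2t)\,o_\varepsilon$.

*Step 2: outside $U$ the variable $x_1$ must decrease.* Set

$$
\delta(x_1):=(\sin^2x_1+\varepsilon^{5/2})^{1/10},\qquad\gamma(x_1):=\delta^{-10}\sin^2x_1\in[0,1].
$$

Then $\varepsilon\le\delta^4$, $|\sin x_1|\le\delta^5$, $|\delta'|\le\delta^{-4}$, and $2\delta^2<\pi$. Outside $U$ we have $\gamma\ge1/2$.

Fix a smooth function $\omega(z_1,z_2)$, supported in $[-2,2]^2$ and equal to $z_2$ on $[-1,1]^2$. For $|y_2|\le\pi$ define

$$
V(x_1,y_1,y_2):=\varepsilon\,\delta^{-8}\sin x_1\ \omega\Big(\frac{\sin y_1}\delta,\frac{y_2}{\delta^2}\Big).
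$$

It vanishes near $y_2=\pm\pi$, so it extends to a smooth periodic function. The arguments of $\omega$ are bounded on its support, and direct differentiation gives

$$
|V|\le C\varepsilon\delta^{-3}\le C\varepsilon^{1/4},\qquad|V_{x_1}|\le C\varepsilon\delta^{-8}\le C\delta^{-4},
$$

$$
|V_{y_1}|+|V_{y_2}\sin y_1|\le C\varepsilon\delta^{-4},\qquad V_{y_2}\sin x_1=\varepsilon\gamma\,\omega_{z_2}.
$$

By (22) and (23),

$$
\frac{dV}{dt}\ge\gamma\,\omega_{z_2}-C\delta^{-4}l .
$$

If $\omega_{z_2}\ne1$, then $|\sin y_1|>\delta$ or $|y_2|>\delta^2$. In both cases $l\ge\delta^4/C$. With a larger constant we thus have

$$
\frac{dV}{dt}\ge\gamma-C\delta^{-4}l\quad\text{almost everywhere.}
$$

We integrate, and change variables by means of $\dot x_1=-l$:

$$
\int_0^t\gamma\,ds\le C\varepsilon^{1/4}+C\int_{x_1(t)}^{x_1(0)}\frac{dz}{|\sin z|^{4/5}}\le C\varepsilon^{1/4}+C(J^{1/5}+J).
$$

Together with Step 1, this shows that every control satisfies

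$$
t\le(2+2t)\,o_\varepsilon+C\varepsilon^{1/4}+C(J^{1/5}+J).\tag{25}
$$

Taking the infimum over controls and letting $j\to\infty$ proves the second inequality. □

**Remark 6.1.** The long time average cost of (22) does not converge either. It is zero for $\varepsilon=2^{-j}$. By (25), it is bounded below by a positive constant for $\varepsilon=2^{-j-1/2}$ and $j$ large.

**Remark 6.2.** Add to the fast equations of (22) independent Brownian motions along the four controlled vector fields, scaled as in (1) and with any fixed positive intensity. The resulting system falls under Example 1 of Section 5. By Theorems 3.2 and 4.1 its values converge, and the limit is the value of a game with Lipschitz data.
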